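\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainres}[theorem]{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Two first moments give the algebraic connectivity\\ of random semi-regular bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formulas stated by Kolokolnikov for the limiting spectral density and algebraic connectivity of a random semi-regular bipartite graph with fixed degrees $d_1,d_2\ge2$. The difficult part is the bipartite form of Friedman's theorem, due to Brito, Dumitriu and Harris: the second adjacency eigenvalue tends in probability to $\sqrt{d_1-1}+\sqrt{d_2-1}$. We deduce it from two first-moment bounds. The first says that small vertex sets span few edges, and controls the large entries of an eigenvector. The second bounds a Gaussian integral, and controls the other entries. The proof uses neither traces of high powers nor an expansion in $1/n$. It gives no rate of convergence.
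\end{abstract}

\section{Introduction}

The algebraic connectivity (AC) of a graph with adjacency matrix $A$ and degree matrix $D$ is the second smallest eigenvalue $\mu$ of the Laplacian $D-A$. Kolokolnikov \cite{K} observed that at low average degree, a random bipartite graph with two different degrees can have a larger AC than a random regular graph with as many vertices and edges. His formula for the AC comes from a formal computation on the infinite tree, and he asks for a rigorous analysis.

The tree determines the limiting distribution of the eigenvalues, which goes back to McKay \cite{McK} and to Godsil and Mohar \cite{GM}. But the AC depends on a single eigenvalue, so one must also show that no nontrivial eigenvalue lies above the spectrum of the tree. For regular graphs this is Friedman's theorem \cite{F}. For semi-regular bipartite graphs it was proved by Brito, Dumitriu and Harris \cite{BDH}. They follow Bordenave \cite{Bor}, and estimate high traces by counting non-backtracking walks made of tangle-free pieces. In the regular case there is also a proof by Green's functions \cite{HY}, and a determinantal argument that loses a constant factor \cite{MR}.

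The simplest earlier route to the sharp bound that we know of is the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, developed for random permutations; see \cite{Bow26} for a recent extension. It writes expected traces as rational functions of $1/n$, applies the Markov brothers' inequality, extends the resulting expansion to smooth test functions, and locates the support of the $1/n$ correction, which is a Schwartz distribution. This precision is needed because one eigenvalue changes a normalized trace by only $O(1/n)$. Here we use instead an integral that one outlying eigenvalue would make exponentially large, so that leading-order estimates suffice.

\medskip
\textbf{Random semi-regular bipartite (RSRB) model.} Fix integers $d_1,d_2\ge2$. Let $V=V_1\cup V_2$, where the sides $V_1,V_2$ have sizes $n_1,n_2$ with $n_1d_1=n_2d_2=m$. Put $n=n_1+n_2$. For $a=1,2$, bag $a$ holds $d_a$ copies of each vertex of $V_a$. The $m$ edges of the graph $G$ are formed by repeatedly drawing one item from each bag, uniformly and without replacement. Multiple edges are kept and counted with multiplicity. We write
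\[
d=\frac{2m}{n}=\frac{2d_1d_2}{d_1+d_2},\qquad q_a=d_a-1,\qquad r_\pm=\bigl|\sqrt{q_1}\pm\sqrt{q_2}\bigr| .
\]
Thus $r_\pm^2=d_1+d_2-2\pm\sqrt{(d_1+d_2-2)^2-(d_2-d_1)^2}$, as in \cite{K}. The following is the first Main Result of \cite{K}, with the mode of convergence made explicit.

\begin{mainres}\label{main}
Let $G$ be an RSRB graph with fixed $d_1,d_2\ge2$, and let $n\to\infty$.

(a) For every interval $J$, the fraction of eigenvalues of $A$ in $J$ tends in probability to $\rho(J)$, where
\begin{equation}\label{rho}
\rho=\frac{|d_2-d_1|}{d_1+d_2}\,\delta_0+\frac1\pi\,\frac{d_1d_2}{d_1+d_2}\,
\frac{\sqrt{(x^2-r_-^2)(r_+^2-x^2)}}{(d_1d_2-x^2)\,|x|}\,\mathbf 1_{\{r_-<|x|<r_+\}}\,dx .
\end{equation}

(b) The second largest eigenvalue $\lambda_2$ of $A$ tends in probability to $r_+$, and
\begin{equation}\label{mu}
\mu\longrightarrow\frac{d_1+d_2}{2}-\left(\Bigl(\frac{d_2-d_1}{2}\Bigr)^2+r_+^2\right)^{1/2}\quad\text{in probability.}
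\end{equation}
\end{mainres}

For example, at average degree $3$ the limit is $0.1957\ldots$ for degrees $(2,6)$ and $0.1715\ldots$ for degrees $(3,3)$. The assumption $d_1,d_2\ge2$ is implicit in \cite{K}. It is necessary, since otherwise $G$ is a disjoint union of stars and $\mu=0$.

The idea of the upper bound on $\lambda_2$ is as follows. Small subgraphs of $G$ are almost as sparse as forests, so they cannot sustain an eigenvalue above $r_++\varepsilon$. An eigenvector for such an eigenvalue, scaled to length $\sqrt n$, is therefore close to a vector $v$ with bounded entries. We then consider a Gaussian integral $Z$ whose expectation is at most $e^{o(n)}$. Testing $Z$ against a Gaussian field that imitates the tree shows, up to a small error, that $\log Z\ge0$. Shifting the field slightly in the direction $v$ improves this to $\log Z\ge cn$, which Markov's inequality rules out.

Several ingredients have precedents. The closest in spirit is Austin's proof of strong convergence for Haar unitary matrices \cite{A}, which also compares a first-moment entropy with a log-determinant. First-moment entropy bounds for random regular graphs appear in work of Bowen \cite{Bow10} and of Backhausz and Szegedy \cite{BS}. The latter apply them to eigenvectors with added Gaussian noise, but take the bound on the eigenvalue from Friedman's theorem. Treating large and small contributions separately goes back to Kahn and Szemer\'edi \cite{FKS}, whose argument loses a constant factor. Lemma~\ref{sparse} is standard, Lemma~\ref{norm} is a two-degree variant of bounds of Hayes \cite{H} and of Dvo\v r\'ak and Mohar \cite{DM}, and Lemma~\ref{first} is the method of types \cite{Cs}. The matrix $H_u$ below is, up to scaling, the matrix in the Ihara--Bass formula, also called the Bethe Hessian \cite{SKZ}. Our contribution is to combine these into a proof of the sharp bound.

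\section{Derivation of main results}

Assume $d_1\le d_2$, and note that $n\le m\le d_2n$. An edge $ij\in E$ is always written with $i\in V_1$ and $j\in V_2$. For a vertex set $S$, let $E(S)$ be the set of edges inside $S$, and let $A_S$ be the corresponding principal submatrix of $A$. We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. ``With high probability'' (whp) means with probability tending to $1$. A random quantity is $o(n)$ if its ratio to $n$ tends to $0$ in probability. All parameters are fixed before $n\to\infty$.

\medskip
\textbf{Small sets.} We begin with the first of the two moment bounds.

\begin{lemma}\label{sparse}
(a) For fixed $R$, the expected number of vertices whose ball of radius $R$ contains a cycle is $O(1)$. Here a double edge counts as a cycle.

(b) For every $\delta>0$ there is $\alpha>0$ such that whp $|E(S)|\le(1+\delta)|S|$ for all $S$ with $|S|\le\alpha n$.
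\end{lemma}

\begin{proof}
A set $S$ of size $s$ has at most $d_2s$ items in each bag. If $|E(S)|\ge k$, then some $k$ of its items in the first bag are paired with its items in the second. So the expected number of such sets is at most
\[
(en/s)^s\,2^{d_2s}\,(d_2s/n)^k .
\]
For $k=s$ this is bounded independently of $n$. The vertex set of a cycle has $|E(S)|\ge|S|$ and degrees are bounded, so (a) follows. For $k=\lceil(1+\delta)s\rceil$ and $s\le n/d_2$, the bound is at most $(c(s/n)^\delta)^s$ with $c=c(d_2,\delta)$. Choose $\alpha\le1/d_2$ with $c\alpha^\delta\le\frac12$. Then the sum over $1\le s\le\alpha n$ tends to $0$ by dominated convergence.
\end{proof}

\begin{lemma}\label{norm}
Let $S$ be a finite vertex set in a finite or infinite bipartite graph with degree $d_a$ on side $V_a$, and let $\delta\ge0$. If $|E(S')|\le(1+\delta)|S'|$ for all $S'\subseteq S$, then $\|A_S\|\le(1+\delta)r_+$.
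\end{lemma}

\begin{proof}
Put $c_a=r_+-d_a/\sqrt{q_a}$. Then $c_1=\sqrt{q_2}-1/\sqrt{q_1}$ and $c_2=\sqrt{q_1}-1/\sqrt{q_2}$ lie in $[0,r_+]$. Given $x\in\R^S$, let $y_i=c_ax_i^2$ for $i\in S\cap V_a$. On each edge,
\[
2|x_ix_j|\le\frac{x_i^2}{\sqrt{q_1}}+\frac{x_j^2}{\sqrt{q_2}}+\min(y_i,y_j),
\]
because for either value of the minimum the right side has the form $\theta x_i^2+x_j^2/\theta$. Moreover,
\[
\sum_{ij\in E(S)}\min(y_i,y_j)=\int_0^\infty\bigl|E(\{i:y_i>t\})\bigr|\,dt\le(1+\delta)\sum_{i\in S} y_i .
\]
Summing over the edges thus gives $x_i^2$ a coefficient of at most $d_a/\sqrt{q_a}+(1+\delta)c_a\le(1+\delta)r_+$.
\end{proof}

\textbf{The tree.} Let $T$ be the infinite $(d_1,d_2)$ semi-regular tree. We mark operators on $\ell^2(T)$ with a hat. Lemma~\ref{norm} with $\delta=0$ gives $\|\hat A\|\le r_+$.

Let $M$ be a fixed real linear combination of $I,D,A$, and let $F:\R\to\R$ be continuous. Then
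\begin{equation}\label{local}
\E\Bigl[\,\sum_{i\in V}\bigl|F(M)_{ii}-F(\hat M)_{ii}\bigr|+\sum_{ij\in E}\bigl|F(M)_{ij}-F(\hat M)_{ij}\bigr|\Bigr]=o(n),
\end{equation}
where the entries of $F(\hat M)$ are taken at any vertex of $T$ on the same side as $i$, and at any edge of $T$. Indeed, if $F$ is a polynomial of degree at most $R$, the entries agree whenever the ball of radius $R$ about $i$ has no cycle, so Lemma~\ref{sparse}(a) applies. The general case follows by uniform approximation, since $\|M\|$ and $\|\hat M\|$ are bounded.

For $0\le u<u_*:=(q_1q_2)^{-1/4}$ define
\[
H_u=I+\frac{u^2D-uA}{1-u^2},\qquad Q_u(x,y)=\frac{u^2x^2-2uxy+u^2y^2}{1-u^2},
\]
so that
\begin{equation}\label{form}
\langle x,H_ux\rangle=|x|^2+\sum_{ij\in E}Q_u(x_i,x_j).
\end{equation}
For $u>0$, comparing entries shows that, on $G$ and on $T$,
\begin{equation}\label{factor}
H_u=W(z-A)W,\qquad z=z(u)=\frac{\sqrt{(1+q_1u^2)(1+q_2u^2)}}{u},
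\end{equation}
where $W$ is the positive diagonal matrix with $W_{ii}^2=(1+q_au^2)/(z(1-u^2))$ for $i\in V_a$. As $u$ increases from $0$ to $u_*$, the number $z(u)$ decreases from $\infty$ to $r_+$. Hence $\hat H_u$ is positive and invertible. Its inverse is
\begin{equation}\label{green}
(\hat H_u^{-1})_{ij}=u^{\dist(i,j)} .
\end{equation}
To see this, fix $j$. The vector $(u^{\dist(i,j)})_i$ is square summable because $u<u_*$. Apply $(1-u^2)\hat H_u$ to it. At a vertex on side $a$ and at distance $k\ge1$ from $j$, the result is $(1+q_au^2)u^k-u(u^{k-1}+q_au^{k+1})=0$. At distance $0$ it is $1+q_au^2-d_au^2=1-u^2$.

\medskip
\textbf{Derivation of the spectral density (\ref{rho}).} By (\ref{local}), the eigenvalue distribution of $A$ converges weakly in probability to a measure $\nu$. This is the average, with weights $n_1/n$ and $n_2/n$, of the spectral measures of $\hat A$ at the two kinds of vertex. By (\ref{factor}) and (\ref{green}), $(z-\hat A)^{-1}$ has diagonal entries $W_{ii}^2$. So for $z=z(u)$,
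\[
g(z):=\int\frac{d\nu(x)}{z-x}=\frac{1+(d-1)u^2}{z(1-u^2)}=\frac1z\Bigl(1+\frac dy\Bigr),\qquad y=u^{-2}-1 .
\]
By the definition of $z(u)$, the number $y$ is the larger root of $(y+d_1)(y+d_2)=z^2(y+1)$. Solving this quadratic gives, for large $z$,
\[
g(z)=\frac1z\left(1+\frac d2\cdot\frac{z^2-d_1-d_2-\sqrt{(z^2-r_-^2)(z^2-r_+^2)}}{d_1d_2-z^2}\right).
\]
The identity continues analytically to the upper half-plane, with the root asymptotic to $z^2$. The right side extends continuously to the real line away from $0$ and $\pm\sqrt{d_1d_2}$. Away from these points, Stieltjes inversion shows that $\nu$ has density $-\frac1\pi\operatorname{Im}g(x+i0)$, which is the density in (\ref{rho}). At $\pm\sqrt{d_1d_2}$ the numerator vanishes, so there is no atom. At $0$ the root tends to $-r_-r_+=d_1-d_2$, so the atom has mass $\lim_{z\to0}zg(z)=1-d/d_2=(d_2-d_1)/(d_1+d_2)$. Thus $\nu=\rho$.

Finally, $A$ has rank at most $2n_2$, so it has at least $n_1-n_2=n\rho(\{0\})$ zero eigenvalues. Once this many are removed, the weak limit has no atoms. Convergence therefore holds for every interval, including those with an endpoint at $0$. This proves Main Result~\ref{main}(a). \hfill$\blacksquare$

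\medskip
\textbf{A Gaussian field and a Gaussian integral.} We next build a covariance matrix on $G$ that imitates (\ref{green}). No information on the extreme eigenvalues of $G$ is needed.

\begin{lemma}\label{cov}
Fix $0<u<u_*$. There is a positive definite matrix $C=C(G)$, with norm bounded by a constant, such that
\[
\sum_{i\in V}|C_{ii}-1|+\sum_{ij\in E}|C_{ij}-u|=o(n),\qquad\log\det C=m\log(1-u^2)+o(n).
\]
\end{lemma}

\begin{proof}
By continuity there is $\kappa\in(0,1]$ with $\hat H_s\succeq\kappa I$ for all $s\in[0,u]$. Take a smooth $F:\R\to\R$ that equals $\log$ on $[\kappa,\infty)$, and put $C=e^{-F(H_u)}$. On the tree, $e^{-F(\hat H_s)}=F'(\hat H_s)=\hat H_s^{-1}$. So (\ref{local}) and (\ref{green}) give the first claim, and also
\[
\frac{d}{ds}\tr F(H_s)=\tr\Bigl(F'(H_s)\,\frac{2sD-(1+s^2)A}{(1-s^2)^2}\Bigr)
=\frac{4ms-2ms(1+s^2)}{(1-s^2)^2}+o(n)=\frac{2ms}{1-s^2}+o(n).
\]
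The error is $O(n)$ uniformly in $s$, and its expected absolute value is $o(n)$ for each $s$. We may therefore integrate over $[0,u]$. Since $F(H_0)=0$ and $\log\det C=-\tr F(H_u)$, the second claim follows.
\end{proof}

Now comes the second of our two first-moment bounds. Write $\av$ for the average over all pairs $(i,j)\in V_1\times V_2$, and $\gamma$ for the standard Gaussian measure on $\R^V$.

\begin{lemma}\label{first}
Fix a continuous, compactly supported $f:\R^2\to\R$, and put
\[
\Phi(x)=\sum_{ij\in E}f(x_i,x_j)-m\log\av e^{f(x_i,x_j)},\qquad Z=\int e^{\Phi}\,d\gamma .
\]
Then $\E Z\le e^{o(n)}$.
\end{lemma}

\begin{proof}
We bound $\E e^{\Phi(x)}$ uniformly in $x$. Changing $f$ by at most $\eta$ changes $\Phi$ by at most $2\eta m$. So it suffices to treat a step function $f$, constant on products of cells of a fixed partition of $\R$ into $L$ intervals. Colour each vertex $i$ by the cell containing $x_i$. Then $\Phi(x)$ depends on the draws only through their colours.

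Suppose that we drew from the bags \emph{with} replacement. The $m$ edges would be independent uniform pairs, so $e^{\Phi(x)}$ would have mean exactly $1$. Let $B$ be the event that from each bag, each colour is drawn exactly as often as it occurs in that bag. Conditioned on $B$, the colour sequences have the same law as without replacement. Hence $\E e^{\Phi(x)}\le1/\mathbb P(B)$ in the RSRB model.

If a bag holds $m_c$ items of colour $c$, the probability of drawing the counts $(k_c)$ is proportional to $\prod_cm_c^{k_c}/k_c!$. Each factor is largest at $k_c=m_c$, and there are at most $(m+1)^L$ count vectors. So $\mathbb P(B)\ge(m+1)^{-2L}$.
\end{proof}

\textbf{Vectors with bounded entries.} Call a vector \emph{balanced} if its entries sum to zero on each of $V_1$ and $V_2$.

\begin{prop}\label{flat}
Fix $z>r_+$ and $K,\eta>0$. Whp, every balanced $v\in[-K,K]^V$ satisfies
\[
\langle v,Av\rangle\le z|v|^2+\eta n .
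\]
\end{prop}

\begin{proof}
Choose $u\in(0,u_*)$ with $z(u)=z$, and fix $t\in(0,1]$. We will show that whp
\begin{equation}\label{goal}
\langle h,H_uh\rangle\ge-8t^4m\qquad\text{for all balanced }h\in[-t,t]^V .
\end{equation}
This suffices. Indeed, $W$ is constant on each side, so (\ref{goal}) applies to $h=tW^{-1}v/(K\|W^{-1}\|)$. By (\ref{factor}) it gives $\langle v,(z-A)v\rangle\ge-8t^2K^2\|W^{-1}\|^2m$, which is at least $-\eta n$ if $t$ is small.

\emph{Choice of $f$.} For $p=(p_1,p_2)$, let $N_s(p)$ be the Gaussian law on $\R^2$ with mean $p$, unit variances and correlation $s$. The density of $N_u(0)$ with respect to $N_0(0)$ is $e^\ell$, where
\[
\ell=-\tfrac12\log(1-u^2)-\tfrac12Q_u .
\]
The form $Q_u$ has mean zero under $N_u(0)$, so $\int\ell\,dN_u(p)=\ell(p)$. Also,
\[
\int e^\ell\,dN_0(p)=\int e^{p_1x+p_2y-|p|^2/2}\,dN_u(0)=e^{up_1p_2}.
\]
Let $f=\chi\ell$, where $\chi:\R^2\to[0,1]$ is continuous, compactly supported, and equal to $1$ on a large disc. Outside the disc, $|f-\ell|\le|\ell|$ and $e^f\le e^\ell+1$. So if the disc is large enough, then for all $p\in[-1,1]^2$,
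\begin{equation}\label{f}
\int f\,dN_u(p)\ge\ell(p)-t^4,\qquad\int e^f\,dN_0(p)\le e^{up_1p_2}+t^4 .
\end{equation}
Define $\Phi$ and $Z$ from this $f$. They do not depend on $h$.

\emph{Lower bound on $Z$.} Fix $G$ and a balanced $h\in[-t,t]^V$. Let $\xi$ be a Gaussian vector with mean $h$ and with the covariance $C$ of Lemma~\ref{cov}. Let $\varphi$ be its density with respect to $\gamma$. By Jensen's inequality,
\begin{equation}\label{jensen}
\log Z=\log\E_\xi\, e^{\Phi(\xi)-\log\varphi(\xi)}\ge\E_\xi\Phi(\xi)-\E_\xi\log\varphi(\xi).
\end{equation}
In the estimates that follow, the error terms depend on $G$ but not on $h$. First, by Lemma~\ref{cov},
\begin{equation}\label{t1}
\E_\xi\log\varphi(\xi)=\tfrac12\bigl(|h|^2+\tr C-n-\log\det C\bigr)=\tfrac12|h|^2-\tfrac m2\log(1-u^2)+o(n).
\end{equation}
By the same lemma, the covariance matrix of $(\xi_i,\xi_j)$ is within $o(1)$ of that of $N_u$, on average over edges. It is within $o(1)$ of that of $N_0$ on average over all pairs, because $\sum_{i,j}C_{ij}^2\le n\|C\|^2$. Since $f$ and $e^f$ are bounded and uniformly continuous, their Gaussian integrals are bounded and depend continuously on the covariance, uniformly in the mean. Hence (\ref{f}) and (\ref{form}) give
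\begin{align}
\E_\xi\sum_{ij\in E}f(\xi_i,\xi_j)&\ge\sum_{ij\in E}\ell(h_i,h_j)-t^4m-o(n)\notag\\
&=\tfrac12|h|^2-\tfrac m2\log(1-u^2)-\tfrac12\langle h,H_uh\rangle-t^4m-o(n).\label{t2}
\end{align}
Similarly, using $\log y\le y-1$,
\begin{equation}\label{t3}
\E_\xi\log\av e^{f(\xi_i,\xi_j)}\le\av\bigl(e^{uh_ih_j}-1\bigr)+t^4+o(1)\le2t^4+o(1).
\end{equation}
The last step uses $e^y-1\le y+y^2$ for $|y|\le1$, and $\av h_ih_j=0$, which holds because $h$ is balanced.

Insert (\ref{t1})--(\ref{t3}) into (\ref{jensen}). The terms $|h|^2$ and $\log(1-u^2)$ cancel, leaving
\[
-\tfrac12\langle h,H_uh\rangle\le3t^4m+\log Z+o(n)
\]
for all balanced $h\in[-t,t]^V$ at once. By Lemma~\ref{first} and Markov's inequality, whp the right side is at most $4t^4m$. This is (\ref{goal}).
\end{proof}

\textbf{Derivation of the limit of $\lambda_2$.} Fix $\varepsilon>0$. Since $\rho((r_+-\varepsilon,r_+))>0$, part (a) gives $\lambda_2>r_+-\varepsilon$ whp.

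For the upper bound put $z=r_++\varepsilon$. By Lemmas~\ref{sparse}(b) and~\ref{norm}, there is $\alpha>0$ such that whp $\|A_S\|\le z$ whenever $|S|\le\alpha n$. Decrease $\alpha$ so that $8d_2^2\sqrt\alpha<\varepsilon^2$. Whp the conclusion of Proposition~\ref{flat} also holds, with $K=2e^{1/\alpha}$ and $\eta=\varepsilon/2$. We claim that these two properties imply $\lambda_2<z+\varepsilon$.

Suppose not. The vectors that are constant on each side form an $A$-invariant plane, with eigenvalues $\pm\sqrt{d_1d_2}$. Its orthogonal complement consists of the balanced vectors. So there is a balanced $w$ with $|w|^2=n$ and $Aw=\lambda w$, where $z+\varepsilon\le\lambda\le d_2$.

Let $S(k)=\{i:|w_i|>k\}$. Since $\int_0^\infty2k|S(k)|\,dk=n$, there is $k\in[1,e^{1/\alpha}]$ with $k^2|S(k)|\le\alpha n$. Put $S=S(k)$, so that $|S|\le\alpha n$, and let $w_S=w\mathbf 1_S$. Each vertex of $S$ has at most $d_2$ neighbours outside $S$, and there $|w_j|\le k$. The eigenvalue equation on $S$ therefore gives
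\[
\lambda|w_S|\le\|A_S\|\,|w_S|+d_2k\sqrt{|S|},\qquad\text{so}\qquad|w_S|\le d_2\sqrt{\alpha n}/\varepsilon .
\]
Let $v$ be the orthogonal projection of $w-w_S$ onto the balanced vectors, obtained by subtracting the mean on each side. Then $v\in[-K,K]^V$, $|v|\le\sqrt n$ and $|v-w|\le|w_S|$. As $\|A-z\|\le2d_2$,
\[
\langle v,(A-z)v\rangle\ge\langle w,(A-z)w\rangle-4d_2\sqrt n\,|w_S|\ge\bigl(\varepsilon-4d_2^2\sqrt\alpha/\varepsilon\bigr)n>\varepsilon n/2 .
\]
This contradicts the conclusion of Proposition~\ref{flat}. Hence $\lambda_2\to r_+$ in probability. \hfill$\blacksquare$

\medskip
\textbf{Derivation of the AC formula (\ref{mu}).} Let $\sigma_1\ge\dots\ge\sigma_{n_2}$ be the singular values of the $V_1\times V_2$ block of $A$. For $n_2\ge2$ we have $\sigma_2=\lambda_2$. In a basis of singular vectors, $D-A$ splits into $n_1-n_2$ copies of the scalar $d_1$ and the blocks
\[
\begin{pmatrix}d_1&-\sigma_k\\-\sigma_k&d_2\end{pmatrix},\qquad\text{with eigenvalues}\qquad
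\frac{d_1+d_2}{2}\pm\left(\Bigl(\frac{d_2-d_1}{2}\Bigr)^2+\sigma_k^2\right)^{1/2}.
\]
The larger eigenvalue of a block is at least $d_2$. The smaller is at most $d_1$ and is a decreasing function of $\sigma_k$. So $\mu$ is the smaller eigenvalue of the block $k=2$, and (\ref{mu}) follows from $\lambda_2\to r_+$. This proves Main Result~\ref{main}(b). \hfill$\blacksquare$

\section{Discussion and open problems}

The law of $G$ entered the proof only through Lemmas~\ref{sparse} and~\ref{first}. Small dense subgraphs, the tangles that complicate the trace method, are excluded by Lemma~\ref{sparse}(b). We never have to compute an expectation conditioned on their absence, since the two good events are simply intersected at the end.

An RSRB graph has no multiple edges with probability bounded away from zero, and it is then uniform among simple graphs with the given sides and degrees (see \cite[Section 4.1]{BDH}). So Main Result~\ref{main} also holds for that uniform model. The non-bipartite models in \cite{K} are the subject of separate statements, which we have not addressed.

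The longer proofs give information beyond Main Result~\ref{main} that ours does not. The result of \cite{BDH} also keeps the positive eigenvalues above $r_--o(1)$. The polynomial method gives explicit tail bounds, and applies to all polynomials in random permutation matrices \cite{CGTV}. This suggests two questions.

\medskip
\textbf{Challenge 1.} \emph{Find a first-moment proof that, for $d_1\ne d_2$ and fixed $\varepsilon>0$, whp no eigenvalue lies in $(0,r_--\varepsilon)$.} Our Gaussian field needs $z-\hat A$ to be positive, which fails for $z$ in this gap.

\medskip
\textbf{Challenge 2.} \emph{Extend the argument to random lifts with matrix weights.} This would require a substitute for Lemma~\ref{norm} that takes account of cancellation between the weights.

\end{document}
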